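# Spending in Tiers: Tight Competitive Ratios for GPU Rental under a Token-Bucket Budget with Rate Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

An organization that trains models on rented GPUs must decide how quickly to spend. If its budget limits only the long-run average, the BOA policy of Li et al. minimizes average job completion time (JCT). Budgets that also bind over short periods were left open. We study them for arbitrary arrival sequences. Our budget is a token bucket: the customer can sustain $r$ GPUs, some of which may be reserved, and has a burst allowance of $B$ GPU-hours. Speedup functions are concave and saturate by $W$ GPUs, allocations may be fractional, and rescaling is free.

Suppose at most $\Lambda$ jobs arrive in any window of length $B/r$, and let $R=\Lambda W/r$. Give an online policy an allowance of $\alpha B$ and any fixed multiplicative slack in the rate. For $W\le r$ and every fixed $\alpha\ge0$, we prove that the best competitive ratio is $\Theta(R^{1/(\lfloor\alpha\rfloor+1)})$. We also prove that an allowance of order $B\log R$ is necessary and sufficient for a constant ratio. Our policy is deterministic and sees neither job sizes nor speedup functions, while the lower bound covers randomized policies that see both. Finally, for on-demand GPUs and bounded-size jobs whose inherent work fits the budget, BOA with an adaptive price is $(1+\varepsilon)$-competitive, using $1+\varepsilon$ times the rate and an allowance logarithmic in $W$.

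## 1 Introduction

A cloud customer with a stream of elastic training jobs chooses both the size of its cluster and the share of each job. Wider allocations finish jobs sooner, but sublinear speedups make them more expensive. Li, Zhu, Mukhopadhyay, Harchol-Balter, and Berg [1] call this the *GPU rental problem*. For a long-run average budget and free rescaling, they show that their Budget-Optimal Allocation (BOA) policy is optimal. BOA starts every job immediately, at a width determined by its speedup function and by workload averages.

The dilemma that motivates [1] is whether to spend on the current burst of jobs or save for the next one. A long-run average removes this dilemma, since any finite overspending can be repaid later. A *hard* budget, which binds over short periods too, restores it. The conclusion of [1] leaves open both hard budgets and the use of reserved GPUs.

**Why a hard budget is difficult.** Money spent on one burst is unavailable for a larger burst a moment later. Jobs may have to queue, so their order matters. A policy that does not know the speedup functions may also drain its funds on jobs that gain nothing from extra GPUs.

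**Existing guarantees cover the two extremes.** If no money can be banked, the cluster is fixed, and the LAPS policy is constant-competitive with a small amount of extra capacity [5]. If borrowing is unlimited, BOA applies. To our knowledge, no competitive guarantee for JCT was known in between.

**Our solution: spend in tiers.** We model the budget as a token bucket with a sustainable cluster size $r$ and a burst allowance $B$. Our policy, *Tiered Rental*, divides its allowance into tiers. It unlocks each tier only when enough jobs are present.

The cost of not knowing the future depends on the *burstiness* $R=\Lambda W/r$. Here $\Lambda$ bounds the number of arrivals in a window of length $B/r$, and $W$ is the largest useful width of a job. Assume concave speedups, fractional allocations, free rescaling, and $W\le r$. If the online policy has any fixed multiplicative slack in the rate, we obtain the following tradeoff.

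| Allowance of the online policy | Best possible competitive ratio |
|---|---|
| $0$ (a fixed cluster) | $\Theta(R)$ |
| $B$ (the offline allowance) | $\Theta(\sqrt R)$ |
| $\alpha B$, for any fixed $\alpha\ge 0$ | $\Theta(R^{1/(\lfloor\alpha\rfloor+1)})$ |
| order $B\log R$ | constant, and no smaller order suffices |

**Contributions.**

- We define Tiered Rental and bound its competitive ratio (Section 4.1). The bound does not depend on job sizes, the time horizon, or the total number of jobs.
- We prove a matching lower bound for $W\le r$. It holds even for randomized policies that know the workload distribution and see each job fully on arrival (Section 4.2).
- For on-demand GPUs and bounded-size jobs whose inherent work fits the budget, we adapt BOA to be $(1+\varepsilon)$-competitive with rate slack $1+\varepsilon$. Its allowance grows as $\log W$, and we show this growth is necessary (Section 5).

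## 2 Background

### 2.1 Hard Budgets

A token bucket limits the spending in every interval to a constant plus a multiple of the interval's length. It is the standard description of bounded burstiness in networks [17]. For a cloud customer, it is an account that fills at a steady rate, has a maximum balance, and cannot be overdrawn. A fixed-width policy cannot guarantee such a limit. It never queues, so a large enough batch of jobs overdraws any account.

### 2.2 Prior Work: Known Guarantees Do Not Apply

**Prior work on GPU rental.** The optimality of fixed-width policies [1, 2] requires a long-run average budget and known workload averages. Related policies are optimal for a fixed cluster in the mean-field limit [3]. Three other lines of work are close to ours.

**Approach 1: Worst-case scheduling in a fixed cluster.** Kalyanasundaram and Pruhs [6] introduced the comparison of an online scheduler with a slightly weaker offline one. Edmonds [4] applied it to speedup functions. Edmonds and Pruhs [5] then obtained a constant ratio with slack $1+\varepsilon$ using LAPS, which shares the cluster among the latest arrivals. We use their rule to divide GPUs. We also use the idea from [4, 5] of classifying work by which of two schedules runs it wider. Our new ingredients are the rule for sizing the cluster and its analysis.

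**Approach 2: Speed scaling.** Flow time under a total energy budget can be minimized offline for unit jobs [7], but admits no constant-competitive online policy [8]. Our lower bounds use the same basic device of ever more valuable batches. Positive online results add energy to the objective and spend in proportion to the number of jobs [9], in one case together with LAPS [10]. They place no cap on spending.

**Approach 3: Online allocation with budgets.** Our tiers resemble booking limits in revenue management [11] and thresholds for online knapsack [12]. Dual-price methods handle fixed [13] and replenishable [14, 15] budgets, and recent work bounds regret against benchmarks that stay near a spending plan [16]. In those models, each round's reward depends only on that round's request and action. In ours, an unserved job stays and keeps accumulating cost. Section 5 borrows exponential prices [18] and the drift-plus-penalty style of analysis [19].

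## 3 Our Model

**Training jobs.** A workload is any finite set of jobs. Job $j$ arrives at time $a_j\ge0$ with inherent work $x_j>0$. As in [1], it passes through finitely many epochs, each with its own speedup function. After completing $y$ work, it progresses at rate $s_j(y,k)$ on $k$ GPUs.

Let $n(t)$ be the number of jobs present at time $t$, taken to be right-continuous. The total JCT is $F=\int n(t)\,dt$. Ratios of total JCT and of average JCT coincide.

**Hard budget.** Let $K(t)$ be the number of GPUs held. A schedule *obeys* the budget $(c,b,B)$ if

$$\int_I (K(t)-c)^+\,dt\le B+b|I|\qquad\text{for every interval } I. \tag{1}$$

Here $c\ge0$ is the number of reserved GPUs, whose unused time cannot be banked. The rate $b\ge0$ and the allowance $B$ pay for on-demand GPUs. The sustainable cluster size is $r=c+b$.

**Benchmark.** Fix a budget $(c,b,B)$ with $r>0$ and $B>0$. Let $\mathrm{OPT}$ be the infimum of total JCT over offline schedules that obey it. An online policy does not know future arrivals. Its *competitive ratio* on a class of workloads is the supremum of $\mathbb E[F]/\mathrm{OPT}$. A randomized policy must obey its own budget with probability one.

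**Modeling assumptions.** First, each speedup function is concave and non-decreasing on $[0,\infty)$, and is constant for $k\ge W$, where $W\ge1$.

Second, allocations may be fractional, and $s_j(y,k)=k$ for $k\le1$. This measures work in GPU-hours and treats allocations below a job's minimum as time-sharing. By concavity, the cost per unit of work, $k/s_j(y,k)$, is non-decreasing in $k$.

Third, GPUs are homogeneous and rescaling is free, as in the main optimality theorem of [1].

**Burstiness.** For $R\ge1$, a workload has *burstiness at most $R$* if every closed interval of length $B/r$ contains at most $\Lambda=Rr/W$ arrivals. This does not restrict job sizes, so the system may be overloaded for arbitrarily long.

## 4 Tiered Rental

Our policy cannot tell whether its spending is useful. Two observations show that it does not need to.

**Lemma 4.1 (Overspending is informative; informal version of Lemma A.2).** *Suppose that during an interval, the policy spends more on newly arrived jobs than the offline budget permits. Then the excess goes to jobs that the offline schedule has not finished, or to work that it runs no faster.*

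Either way, the offline schedule incurs JCT of its own. This pays for the periods in which the policy has run out of money.

**Lemma 4.2 (Exhausted tiers are paid for; informal version of Lemma A.4).** *Suppose tier $i$ unlocks at $N_i$ jobs. Take the time during which tier $i$ is unlocked but exhausted, and multiply it by $N_i$. The sum over all tiers is $O(\mathrm{OPT}/\varepsilon^2)$.*

We now define the policy. Given $\varepsilon\in(0,1]$, an integer $m\ge0$, and $R\ge1$, set

$$\rho=\max\{2,(5R/\varepsilon)^{1/(m+1)}\},\qquad \delta=\varepsilon/8,\qquad N_0=0,\qquad N_i=\rho^i\,r/W\quad(i\ge1).$$

Write $\hat c,\hat b,\hat r$ for $1+\varepsilon$ times $c,b,r$.

**Definition 4.3 (Tiered Rental).** The policy keeps a *debt* $Q$, with $Q(0)=0$ and $Q'=K-\hat r$. The number of unlocked tiers is $\ell(t)=\max\{i\le m: n(t)\ge N_i\}$. The cluster size follows one of three modes.

1. **Draw**, if $Q<\ell B$. The policy draws on the tier $i$ with $(i-1)B\le Q<iB$ and sets $K=\hat r\,n/N_i$.
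2. **Hold**, if $Q=\ell B$. It sets $K=\hat r$.
3. **Repay**, if $Q>\ell B$. It sets $K=\hat c$.

The $K$ GPUs are split equally among the $\lceil\delta n\rceil$ most recently arrived jobs present, with ties broken in a fixed order. We call these jobs *served*. In an empty system, $K$ is used only to update the debt.

The policy is configured with $W$ and $R$. After that it observes only arrivals and completions.

### 4.1 The Competitive Ratio of Tiered Rental

**Theorem 4.4 (Upper bound).** *On every workload, Tiered Rental obeys the budget $((1+\varepsilon)c,\,(1+\varepsilon)b,\,mB)$. On every workload of burstiness at most $R$,*

$$F\le \frac{1500}{\varepsilon^2}\,\max\Big\{2,\Big(\frac{5R}{\varepsilon}\Big)^{1/(m+1)}\Big\}\cdot\mathrm{OPT}.$$

**Where the exponent comes from.** With fewer than $r/W$ jobs, the sustainable cluster runs everything at full width. With many more than $\Lambda$ jobs, the backlog has lasted long enough that one allowance matters little. The allowance is valuable between these two counts, whose ratio is $R$. The $m$ thresholds cut this range into $m+1$ geometric bands, and the policy loses the ratio of one band. Appendix A gives the proof.

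### 4.2 No Online Policy Does Better

**Theorem 4.5 (Lower bound).** *Assume $W\le r$. Let $\gamma\ge1$ and $\alpha\ge0$, let $L>\alpha$ be an integer, and let $R\ge2^{L+2}$. On workloads of burstiness at most $R$, every randomized online policy that obeys $(\gamma c,\gamma b,\alpha B)$ has competitive ratio at least*

$$\frac{(1-\alpha/L)^2}{224\,\gamma}\;R^{1/L}.$$

*This holds even if each job is fully revealed on arrival. The same bound holds for $\mathbb E[F]/\mathbb E[\mathrm{OPT}]$ under a workload distribution known to the policy.*

Appendix B gives the proof. Together, the two theorems determine the tradeoff.

**Corollary 4.6.** *Assume $W\le r$, fix $\gamma>1$, and consider online policies that obey $(\gamma c,\gamma b,\alpha B)$ on workloads of burstiness at most $R$. As $R\to\infty$:*

1. *For every fixed $\alpha\ge0$, the best competitive ratio is $\Theta(R^{1/(\lfloor\alpha\rfloor+1)})$, with constants depending only on $\alpha$ and $\gamma$.*
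2. *A ratio independent of $R$ is achievable with $\alpha=O(\log R)$ and requires $\alpha=\Omega(\log R)$.*

*Proof.* Let $\varepsilon=\min\{1,\gamma-1\}$. For part 1, take $m=\lfloor\alpha\rfloor$ and $L=m+1$. For part 2, $m=\lceil\log_2(5R/\varepsilon)\rceil$ gives ratio $3000/\varepsilon^2$. Conversely, take $L=\lfloor2\alpha\rfloor+1$. A ratio of at most $C$ forces either $R<2^{L+2}$ or $R^{1/L}\le896\gamma C$. ∎

### 4.3 Calendar Budgets

Suppose the offline schedule may spend $M$ GPU-hours in each calendar period of length $w$. An interval $I$ meets at most $|I|/w+2$ periods, so this schedule obeys $(0,M/w,2M)$. Theorem 4.4 therefore applies against it.

Tiered Rental then spends at most $(1+\varepsilon)hM+2mM$ in any $h$ consecutive periods. With $m=O(\log(R/\varepsilon))$, it is $O(1/\varepsilon^2)$-competitive and stays within $1+2\varepsilon$ times the budget on every run of at least $2m/\varepsilon$ periods. It may exceed $M$ in a single period.

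**Takeaway.** In the setting of Corollary 4.6, a constant-factor increase in the spending rate leaves the exponent unchanged. Each additional allowance $B$ lowers it.

## 5 BOA on Stable Workloads

The workloads in Theorem 4.5 bring more work than the budget can absorb at once. Without such overloads, we can avoid queueing and come much closer to optimal.

In this section $c=0$. A workload is *stable* if the inherent work arriving in every closed interval $I$ is at most $B+b|I|$. We also assume that $x_j\le\tau$ for all $j$, and that the policy sees each job's current speedup function.

Attaching a multiplier $p$ to the budget constraint in [1] gives each epoch the width that minimizes $(1+pk)/s(k)$. We keep this rule and let the debt set $p$. For $\varepsilon\in(0,1]$, let

$$\delta=\varepsilon/8,\qquad d=3\tau/\delta,\qquad \theta=(B/b+d)/\delta,\qquad H=\hat b\,\theta,\qquad \mu_0=\delta/W.$$

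**Definition 5.1 (Priced BOA).** The debt starts at $0$ and follows $Q'=K-\hat b$, reflected at $0$. Let $\mu=\mu_0e^{Q/H}$. The price $p$ starts at $\mu_0$ and is reset to $\mu$ whenever $|\ln(\mu/p)|$ reaches $\delta$. Every job present runs on the smallest $k\in[1,W]$ that minimizes $(1+pk)/s(k)$, where $s$ is its current speedup function. The cluster size $K$ is the sum of these widths.

**Theorem 5.2.** *On every stable workload with job sizes at most $\tau$, Priced BOA has $F\le(1+\varepsilon)\,\mathrm{OPT}$ and obeys the budget $(0,(1+\varepsilon)b,B')$, where*

$$B'=H\ln\frac{2W}{\delta^2}=O\Big(\Big(\frac B\varepsilon+\frac{b\tau}{\varepsilon^2}\Big)\log\frac{2W}{\varepsilon}\Big).$$

The policy uses no arrival rates and no individual job sizes. Its dependence on $W$ cannot be improved in order.

**Theorem 5.3.** *Let $W\ge4$, $\gamma\ge1$, $\alpha\ge0$, and $\tau>0$. On stable workloads with job sizes at most $\tau$, every randomized online policy that obeys $(0,\gamma b,\alpha B)$ has competitive ratio at least $\lfloor\log_4W\rfloor/(64(\alpha+1))$, even if jobs are fully revealed on arrival.*

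Appendix C proves both theorems.

## 6 Conclusion

Under a token-bucket budget, an online customer pays for not knowing which burst matters most. With rate slack, free rescaling, and $W\le r$, we determined this cost up to constants for every fixed multiple of the allowance. A policy that only tracks arrivals and completions attains it.

We have not optimized the constants or the dependence on $\varepsilon$, and we do not claim that Theorem 4.4 is tight when $W>r$. Our analysis also leaves out rescaling overheads, spot prices, and several simultaneous caps on different time scales.

## A Proof of the upper bound

### A.1 Feasibility and notation

In draw mode $n\ge N_i$, so $K\ge\hat r$. Hence, while $n$ is constant, $Q$ stays still or moves toward $\ell B$ without passing it. This gives $0\le Q\le mB$. Since $K\ge\hat c$ always, every interval $I=[t_1,t_2]$ satisfies

$$\int_I(K-\hat c)^+=\hat b|I|+Q(t_2)-Q(t_1)\le\hat b|I|+mB.$$

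This is the budget claim of Theorem 4.4.

Between consecutive arrivals or completions, $K$ changes finitely often. It vanishes only in repay mode with $c=0$, and that mode ends because then $b>0$. So all jobs finish, and $Q$ is piecewise linear with finitely many pieces. We work on the time interval from $0$ to the last completion.

Fix an offline schedule $O$ that obeys $(c,b,B)$ and has finite total JCT $F^*$. We may assume that it gives no job more than $W$ GPUs. Let $T_j^*$ be the JCT of job $j$ under $O$, and let $K^*(t)$ be the total allocation of $O$.

For almost every $y\in[0,x_j]$, $O$ processes work position $y$ at a unique time and a positive width $k_j^*(y)$. By a change of variables, it spends $dy/s_j(y,k_j^*(y))$ time and $k_j^*(y)\,dy/s_j(y,k_j^*(y))$ GPU-hours on the work $dy$.

Suppose Tiered Rental serves job $j$ at time $t$, at position $y$ and width $k>0$. Call the job *charged* at $t$ if $O$ has not finished it by $t$, or if $k\ge k_j^*(y)$. Let $g(t)$ be the number of charged jobs.

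### A.2 Structural lemmas

**Lemma A.1.**

(a) *If job $j$ is served at time $t$, then $n(u)>(1-\delta)n(t)$ for all $u\in[a_j,t]$.*

(b) *$\int g\le2F^*$.*

(c) *$\int\min\{\delta n,K/W\}\le F^*$.*

*Proof.* (a) Among the jobs present at $t$, at least $n(t)-\lceil\delta n(t)\rceil+1>(1-\delta)n(t)$ arrived no later than $j$. All of them are present throughout $[a_j,t]$.

(b) Job $j$ is charged for the first reason for at most $T_j^*$ time. When it is charged for the second reason, it runs at least as fast as $O$ runs the same work. This also lasts at most $T_j^*$.

(c) Concavity gives $s_j(y,k)/s_j(y,W)\ge\min\{1,k/W\}$. Summed over the served jobs, the right side is at least $\min\{\delta n,K/W\}$. The summed left side integrates over time to $\sum_j\int_0^{x_j}dy/s_j(y,W)\le F^*$. ∎

For $\lambda>0$, let $E_\lambda=\{t:n(t)>\lambda\}$. Call an interval $I$ *$\lambda$-closed* if $t\in I$ and $[u,t]\subseteq E_\lambda$ imply $u\in I$, for all $u\le t$.

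**Lemma A.2 (Overspending).** *Let $I$ be $\lambda$-closed, let $J=I\cap E_\lambda$, and let $\kappa$ be measurable with $0\le\kappa\le K$ on $J$. Then*

$$\int_J\kappa\;\le\; c|J|+b|I|+B\;+\;\int_J\frac{\kappa g}{\delta n}\;+\;\int_J\kappa\,\mathbf 1\{\lambda>(1-\delta)n\}.$$

*Proof.* The last term covers the times with $\lambda>(1-\delta)n(t)$. At every other $t\in J$, divide $\kappa(t)$ equally among the served jobs. The charged jobs receive at most $\kappa g/(\delta n)$.

Consider an uncharged job $j$ that receives a positive amount at such a time $t$. By Lemma A.1(a), $[a_j,t]\subseteq E_\lambda$, and so $[a_j,t]\subseteq J$. Since $O$ finishes $j$ by $t$, all of its spending on $j$ occurs in $J$.

The policy also runs $j$ at a width below $k_j^*(y)$, so it pays no more for this work than $O$ does. It processes each position only once, and $\kappa\le K$. The uncharged jobs therefore receive at most $\int_JK^*$ in total. By (1), this is at most $c|J|+b|I|+B$. ∎

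### A.3 Large backlogs

Let $N=N_{m+1}$. The choice of $\rho$ gives $N\ge5\Lambda/\varepsilon$.

**Lemma A.3.** *On a workload of burstiness at most $R$, $\int(n-N)^+\le F/2+32F^*/\varepsilon^2$.*

*Proof.* Let $\lambda>N$. On $E_\lambda$ all tiers are unlocked, so $K\ge\hat r$. Each component of $E_\lambda$ is $\lambda$-closed. Let $C(\lambda)$ be the number of components. Apply Lemma A.2 to each with $\kappa=\hat r$, sum, and integrate over $\lambda>N$. With $A=\int_N^\infty C(\lambda)\,d\lambda$, this gives

$$\varepsilon r\int(n-N)^+\le BA+\frac{\hat r}{\delta}\int g+\hat r\delta F. \tag{2}$$

A component begins when $n$ jumps above $\lambda$. So $A$ is at most the number of jobs with $n(a_j)>N$. For each such job, $n>N-\Lambda\ge4\Lambda/\varepsilon$ throughout $[a_j-B/r,a_j]$. Each time lies in at most $\Lambda$ of these windows. Hence

$$A\cdot\frac Br\cdot\frac{4\Lambda}{\varepsilon}\le\Lambda F,$$

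that is, $BA\le\varepsilon rF/4$. Now divide (2) by $\varepsilon r$, and use $\hat r\le2r$, $\delta=\varepsilon/8$, and Lemma A.1(b). ∎

### A.4 Exhausted tiers

For $1\le i\le m$, let $X_i=\{t:Q(t)\ge iB\}$, and let $Y_i$ be the set of times at which the policy draws on tier $i$. Set $Y_{m+1}=\emptyset$ and

$$V_i=\max\Big\{\,\big|X_i\cap\{n\ge N_i\}\big|,\;\;\frac1{\hat r}\int_{Y_{i+1}}K\,\Big\}.$$

**Lemma A.4.** *$\sum_{i=1}^mN_iV_i\le180F^*/\varepsilon^2$.*

*Proof.* For each level $\lambda<N_m$, we find intervals on which the policy outspends the offline budget. We then integrate over $\lambda$.

*Step 1: the intervals.* Fix $i\le m$ and $\lambda\in(N_{i-1},N_i)$, and put $h=(i-1)B$. Define

$$D_\lambda=E_\lambda\cup\{Q>h\},\qquad U_\lambda=\{t:[t,t']\subseteq D_\lambda\text{ for some }t'\in X_i\text{ with }t'\ge t\}.$$

Thus $U_\lambda$ consists of the components of $D_\lambda$ that meet $X_i$, each cut off at its last point in $X_i$. It is a finite disjoint union of intervals, and it contains $X_i$.

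Let $I$ be one of these intervals, with endpoints $t_1\le t_2$. It is $\lambda$-closed because $E_\lambda\subseteq D_\lambda$. Continuity of $Q$ and $Q(0)=0$ give $Q(t_1)\le h$. Put

$$\psi(I)=c|I\cap E_\lambda|+b|I|,\qquad e(I)=Q(t_2)-iB\ge0,\qquad S(\lambda)=\sum_I\big(\psi(I)+e(I)\big).$$

*Step 2: $S(\lambda)\ge rV_i$.* By the definition of $\psi$,

$$S(\lambda)\ge r\,|U_\lambda\cap E_\lambda|\ge r\,\big|X_i\cap\{n\ge N_i\}\big|. \tag{3}$$

Next, $\max\{Q,iB\}$ has a net increase of $e(I)$ over $I$. Hence $\int_{I\cap X_i}(K-\hat c)=\hat b|I\cap X_i|+e(I)$. Since $K\ge\hat c$ and $Y_{i+1}\subseteq X_i\cap E_\lambda$,

$$\int_{I\cap Y_{i+1}}K\le(1+\varepsilon)\psi(I)+e(I).$$

Summing over $I$ gives $\hat r^{-1}\int_{Y_{i+1}}K\le S(\lambda)/r$.

*Step 3: the policy overspends on $I$.* When the policy draws on a low tier, we count only part of its spending. Let $\kappa_\lambda(t)=\hat r$ if $t\in Y_q$ for some $q$ with $N_q<\lambda$, and let $\kappa_\lambda(t)=K(t)$ otherwise. Then $\kappa_\lambda\le K$. We claim that almost everywhere on $I$,

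$$\kappa_\lambda\mathbf 1_{E_\lambda}\ge\hat c\,\mathbf 1_{E_\lambda}+\hat b+\frac{d}{dt}\max\{Q,h\}.$$

There are three cases.

- If $Q>h$ and $n>\lambda$, any tier being drawn has index at least $i$. So $\kappa_\lambda=K=\hat r+Q'$.
- If $Q>h$ and $n\le\lambda$, then $\ell\le i-1$. The policy repays, $Q'=-\hat b$, and both sides are zero.
- If $Q\le h$, then $n>\lambda$ because $I\subseteq D_\lambda$, so $\ell\ge i-1$. The policy draws or holds, and $\kappa_\lambda\ge\hat r$. The derivative vanishes almost everywhere on this set.

Integrating over $I$ gives

$$\int_{I\cap E_\lambda}\kappa_\lambda\ge(1+\varepsilon)\psi(I)+B+e(I).$$

Compare this with Lemma A.2. The terms $\psi(I)+B$ cancel. Summing over $I$ and using $\varepsilon\le1$,

$$\varepsilon S(\lambda)\le\int_{U_\lambda\cap E_\lambda}\frac{\kappa_\lambda g}{\delta n}+\int_{U_\lambda\cap E_\lambda}\kappa_\lambda\mathbf 1\{\lambda>(1-\delta)n\}. \tag{4}$$

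*Step 4: integration over levels.* Let $Z=\int_0^{N_m}S(\lambda)\,d\lambda$, ignoring the finitely many thresholds. At any fixed time,

$$\kappa_\lambda\le\frac{\hat rn}{\lambda}\ \ \text{ for }\lambda<n,\qquad\text{and}\qquad\int_0^n\kappa_\lambda\,d\lambda\le2\hat rn. \tag{5}$$

Indeed, outside draw mode $\kappa_\lambda\le\hat r$. On $Y_q$, it equals $\hat rn/N_q$ for $\lambda\le N_q$ and $\hat r$ for larger $\lambda$.

By (5) and Lemma A.1(b), the first term of (4) integrates to at most $(2\hat r/\delta)\int g\le64rF^*/\varepsilon$.

For the second term, note that $D_\lambda$, $X_i$, and $E_\lambda$ all shrink as $\lambda$ grows. So does $U_\lambda\cap E_\lambda$. The levels $\lambda<N_m$ with $t\in U_\lambda\cap E_\lambda$ therefore form an interval $(0,\nu(t))$, up to finitely many points, where $\nu(t)\le n(t)$. By (3), $r\int\nu\le Z$.

The levels in $(0,\nu(t))$ that exceed $(1-\delta)n(t)$ have measure at most $\delta\nu(t)$. On them, $\kappa_\lambda\le\hat r/(1-\delta)$ by (5). The second term thus integrates to at most

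$$\frac{\delta\hat r}{1-\delta}\int\nu\le\frac{2\varepsilon}{7}Z.$$

We conclude that $\frac{5\varepsilon}{7}Z\le64rF^*/\varepsilon$, so $Z\le90rF^*/\varepsilon^2$. Finally, Step 2 and $N_i-N_{i-1}\ge N_i/2$ give $Z\ge\frac r2\sum_iN_iV_i$. ∎

### A.5 Proof of Theorem 4.4

Let $\bar n=\min\{n,N\}$, $P=180\rho F^*/\varepsilon^2$, and $P'=4\rho F^*/\varepsilon$. We bound $\int\bar n$ over four sets that cover all times.

**(i) Drawing on a tier other than the first.** For $i\ge1$,

$$\int_{Y_{i+1}}n=\frac{N_{i+1}}{\hat r}\int_{Y_{i+1}}K\le\rho N_iV_i.$$

By Lemma A.4, these times contribute at most $P$ to $\int n$.

**(ii) Holding or repaying with $\ell=i\ge1$.** These times lie in $X_i\cap\{n\ge N_i\}$, and $\bar n\le N_{i+1}=\rho N_i$. Summed over $i$, they contribute at most $P$.

**(iii) Drawing on tier 1, holding with $\ell=0$, or repaying with $\ell=0$ when $c\ge b$.** In the first case, $K/W\ge n/\rho$. In the other two, $\bar n\le N_1$ and $K\ge r/2$, so $K/W\ge\bar n/(2\rho)$. Also $\delta\ge\varepsilon/(4\rho)$. By Lemma A.1(c), these times contribute at most $P'$, even with $n$ in place of $\bar n$ on $Y_1$.

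**(iv) Repaying with $\ell=0$ when $c<b$.** Here $Q$ falls at rate $\hat b>\hat r/2$. It rises only on $Y=\bigcup_iY_i$, and there at a rate of at most $K\le\hat rn/N_1$. These times therefore have measure at most $(2/N_1)\int_Yn$. Since $\bar n\le N_1$ on them, they contribute at most $2\int_Yn\le2(P+P')$.

In total, $\int\bar n\le4P+3P'\le732\rho F^*/\varepsilon^2$. Adding Lemma A.3 gives

$$F\le F/2+(32+732\rho)F^*/\varepsilon^2.$$

Since $\rho\ge2$, we get $F\le1500\rho F^*/\varepsilon^2$. Taking the infimum over $O$ completes the proof. ∎

## B Proof of the lower bound

We prove Theorem 4.5. Let

$$\eta=1-\alpha/L,\qquad \sigma=\lfloor(R/4)^{1/L}\rfloor\ge2,\qquad \Delta=\frac{\eta B}{2\gamma r}.$$

**The workloads.** For $q=1,\dots,L$, burst $q$ arrives at time $(q-1)\Delta$. It has $n_q=\lceil r/W\rceil\sigma^q$ jobs, each with work $B/n_q$ and speedup $\min\{k,W\}$. Workload $\mathcal A_q$ consists of the first $q$ bursts. Since $W\le r$, there are at most $2n_L\le4\sigma^Lr/W\le Rr/W$ jobs in all. Each $\mathcal A_q$ therefore has burstiness at most $R$.

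**The offline schedule.** On $\mathcal A_q$, wait for burst $q$ and give each of its jobs $W$ GPUs. This uses $B$ GPU-hours and yields total JCT $B/W\le Bn_q/(r\sigma)$.

Starting at the same moment, use $r$ further GPUs on bursts $q-1,\dots,1$, one burst at a time, shared equally. Each burst takes time $B/r$. The combined schedule obeys (1). Jobs of burst $q-i$ have JCT $i(\Delta+B/r)\le3iB/(2r)$. Since $\sum_{i\ge1}i\sigma^{-i}\le4/\sigma$,

$$\mathrm{OPT}(\mathcal A_q)\le\frac{7Bn_q}{r\sigma}. \tag{6}$$

**The online policy.** On $\mathcal A_L$, let $f_q$ be the expected fraction of burst $q$ that is unfinished at time $q\Delta$. By time $L\Delta$, the policy has used at most

$$\gamma rL\Delta+\alpha B=(1-\eta/2)LB$$

GPU-hours. Each GPU-hour completes at most one unit of work, so $\sum_qf_q\ge\eta L/2$. The policy cannot distinguish $\mathcal A_q$ from $\mathcal A_L$ before time $q\Delta$. Hence

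$$\mathbb E[F(\mathcal A_q)]\ge f_qn_q\Delta. \tag{7}$$

Choose $\mathcal A_q$ with probability proportional to $1/n_q$. By (6) and (7),

$$\frac{\mathbb E[F]}{\mathbb E[\mathrm{OPT}]}\ge\frac{\eta L\Delta/2}{7LB/(r\sigma)}=\frac{\eta^2\sigma}{28\gamma}\ge\frac{\eta^2R^{1/L}}{224\gamma},$$

where the last step uses $\sigma\ge R^{1/L}/8$. Some $\mathcal A_q$ attains at least this ratio. ∎

## C Proofs for stable workloads

### C.1 Proof of Theorem 5.2

The function $(1+pk)/s(k)$ decreases on $(0,1]$ and increases on $[W,\infty)$. The chosen width therefore minimizes it over all $k>0$. Every job runs at speed at least $1$ and finishes within $\tau$ of its arrival. Since $K$ is bounded, the price is reset finitely often. We follow the process until $Q$ has returned to $0$ for good.

**The budget.** If $\mu\ge e^\delta/\delta$, then $p\ge1/\delta$. Comparing the chosen width with $k=1$ gives

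$$k/s(k)\le(1+p)/p\le1+\delta.$$

Let $I$ be an interval on which $\mu\ge e^\delta/\delta$. All work done in $I$ arrived in $I$ or at most $\tau$ earlier. By stability, the spending in $I$ is at most $(1+\delta)(B+b\tau+b|I|)$. So $Q$ rises over $I$ by at most $(1+\delta)(B+b\tau)\le\delta H$.

Since $\mu$ is continuous and starts below $e^\delta/\delta$, we always have $\mu\le e^{2\delta}/\delta\le2/\delta$. It follows that $p\le2/\delta$ and $Q\le H\ln(2W/\delta^2)=B'$. As $K\le\hat b+Q'$, the policy obeys $(0,\hat b,B')$.

**One job.** Fix $O$ as in Appendix A.1, and let $G_j^*$ be the GPU-hours it spends on job $j$. Let $\bar p_j$ be the largest price in $[a_j,a_j+\tau]$. Let $\Phi_j$ be the integral of $1+p(t)k_j(t)$ over the job's online lifetime, where $k_j(t)$ is its width. Comparing the chosen width with $k_j^*(y)$ and with $1$ at each position $y$ gives

$$\Phi_j\le T_j^*+\bar p_jG_j^*\qquad\text{and}\qquad\Phi_j\le(1+2/\delta)\tau\le d.$$

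If $T_j^*\ge d$, the second bound gives $\Phi_j\le T_j^*$.

Otherwise, let $t$ be a time at which $O$ runs $j$, and let $u\in[a_j,a_j+\tau]$. Then $0\le t+\tau-u\le d+\tau\le2\delta\theta$. Since $\ln\mu$ falls at a rate of at most $\hat b/H=1/\theta$, we get $\bar p_j\le e^{3\delta}\mu(t+\tau)$.

Summing over all jobs,

$$F+e^{-\delta}\int\mu K\le F^*+e^{3\delta}\int\mu(t+\tau)K^*(t)\,dt. \tag{8}$$

**The two payments.** Let $M=\int_{\{Q>0\}}\mu$. On $\{Q>0\}$ we have $\mu K=\hat b\mu+H\mu'$. As $\mu$ starts and ends at $\mu_0$, this gives $\int\mu K\ge\hat bM$.

For the offline payment, first note that $\mu_0\int K^*\le\mu_0WF^*=\delta F^*$. For each $z>\mu_0$, the set $\{t\ge0:\mu(t+\tau)>z\}$ is a finite union of intervals, each ending at a downcrossing of $z$. Apply (1) to each interval and integrate over $z$. The total decrease of $\mu$ is at most $M/\theta$, so

$$\int(\mu(t+\tau)-\mu_0)K^*(t)\,dt\le bM+BM/\theta\le(1+\delta)bM.$$

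For $\varepsilon\le1$ we have $e^{5\delta}\le1+\varepsilon$, and hence $e^{3\delta}(1+\delta)b\le e^{-\delta}\hat b$. The term in $M$ on the left of (8) thus covers the one on the right. What remains is

$$F\le(1+\delta e^{3\delta})F^*\le(1+\varepsilon)F^*.$$

Taking the infimum over $O$ completes the proof. ∎

### C.2 Proof of Theorem 5.3

Let $L=\lfloor\log_4W\rfloor$ and $\Delta=B/(\gamma bL)$. For $q=1,\dots,L$, burst $q$ arrives at time $(q-1)\Delta$. It has total work $w_q=2^{q-L-1}B$, split equally among $n_0$ jobs with speedup $\min\{k,\sqrt k,\sqrt W\}$. Choose $n_0$ so large that all jobs have size at most $\tau$ and $n_0\Delta/2\ge LB$. Let $\mathcal A_q$ consist of the first $q$ bursts. Its total work is below $2^{q-L}B\le B$, so it is stable.

Running every job of $\mathcal A_q$ at width $4^{L-q}$ costs less than $B$ GPU-hours. Hence $\mathrm{OPT}(\mathcal A_q)\le4^{q-L}B$.

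On $\mathcal A_L$, the online policy spends at most $(\alpha+1)B$ by time $L\Delta$. Put $z=2(\alpha+1)B/L$. By averaging and Markov's inequality, there is a $q$ such that, with probability at least $1/2$, it spends at most $z$ during $[(q-1)\Delta,q\Delta)$. The same is true on $\mathcal A_q$. Condition on this event.

If at least half the jobs of burst $q$ are unfinished at time $q\Delta$, then $F\ge n_0\Delta/2\ge LB$. Otherwise, at least $w_q/2$ work is done in that interval. Since $s(k)\le\sqrt k$, the Cauchy–Schwarz inequality then gives $w_q/2\le\sqrt{Fz}$. In both cases,

$$F\ge\frac{w_q^2}{4z}=\frac{L}{32(\alpha+1)}\,4^{q-L}B.$$

Multiplying by the probability $1/2$ proves the theorem. ∎
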